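\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nleaf}{n_{\text{leaf}}}
\newcommand{\nfit}{n_{\text{fit}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Consistency Proof for PILOT Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PILOT is a regression tree that fits simple linear models to the residuals in its nodes and chooses among them by the BIC. The main theorem of Raymaekers, Rousseeuw, Verdonck and Yao (2023) states that it is consistent for additive models of bounded variation. We give a short proof under the same conditions on the model, the depth and the dimension. It combines one inequality for the BIC, the divergence of the harmonic series, and the Vapnik--Chervonenkis inequality. The statement needs one qualification. The original argument treats the truncation between successive fits as inactive. We require only that it affect a vanishing fraction of the cases, or else that it be postponed to the final prediction. An example with three predictors shows that the theorem is false without some such proviso.
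\end{abstract}

\noindent {\it Keywords:} Additive model, Consistency, Greedy approximation, Linear model trees.

\section{Introduction}

Regression trees such as CART \citep{cart} are easy to grow and to read, but their greedy construction makes them hard to analyze. Additive regression functions have become the standard test case. \cite{scornet} proved that CART is consistent for such functions in fixed dimension. \cite{KT} allowed a growing dimension and arbitrary predictor distributions, by first bounding the training error and then applying a uniform deviation inequality. This plan was carried over to oblique trees by \cite{CCK} and to a covariance splitting rule by \cite{ZM}. For all these trees the prediction in a leaf is a least squares fit, so it is orthogonal to the residuals.

The PILOT algorithm of \cite{pilot} instead adds up univariate fits along the path to a leaf, and this orthogonality is lost. Their consistency proof adapts that of Klusowski and Tian. It derives formulas for the impurity gains, averages them over a specially constructed distribution on the splits, and bounds the ratios between the gains of different models. It then runs a recursion over six classes of nodes, estimates the error in stopped nodes separately, and ends with covering numbers. The later extension to forests \citep{raffle} follows the same route, and we know of no other proof.

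We use an older idea, which \cite{jones} introduced for projection pursuit; see also \cite{DT}. The steps of a greedy least squares method are square summable. Since the harmonic series diverges, at some moment the residuals must be almost orthogonal to the sum of all previous steps. This replaces the missing orthogonality. From Klusowski and Tian we keep the overall plan and the representation of an additive function by step functions. The resulting proof has the following features:
\begin{itemize}
\item \textbf{Short}: A single inequality covers all five model types, including the nodes that the BIC has stopped. The consistency proof has no gain formulas, averaging distribution or recursion.
\item \textbf{Elementary}: The only outside tools are the Vapnik--Chervonenkis inequality and the standard count of half-spaces.
\item \textbf{Complete}: It accounts for long runs of linear fits, for the rules on node sizes and distinct values, and for both truncation procedures.
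\end{itemize}

The truncation calls for a correction. The original proof takes the prediction to be both affine and within the truncation bounds on each entire node \citep[Appendices B.1 and B.4]{pilot}, which amounts to supposing that the truncation never acts. Our theorem contains that case, and we recover the original convergence rate in it. When the truncation does act between fits, consistency can fail. So the theorem cannot be proved for the original pseudocode without an added condition.

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states the theorem, the steps of its proof and the counterexample, and Section~\ref{sec:conclusion} sums up. All proofs are given in the Appendix. References to \cite{pilot} are to the arXiv version of February 2023.

\section{Methodology}\label{sec:method}

The cases $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where $X\sim P$ on $[0,1]^p$ and $|Y|\leqslant B$ almost surely. The regression function is $f(x)=\E[Y\mid X=x]$, and $P_n$ is the empirical distribution of the $X_i$.

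\subsection{Growing the tree}

PILOT maintains a running prediction $g$, which starts at the midrange $g_0$ of the responses. In a node with $t$ cases it fits the residuals $Y_i-g(X_i)$ by least squares, trying each predictor and split point with the following models:
\begin{center}
\begin{tabular}{llc}
\hline
Model & Form & Degrees of freedom $v$\\
\hline
\textsc{con} & constant & 1\\
\textsc{lin} & affine & 2\\
\textsc{pcon} & two constant pieces & 5\\
\textsc{blin} & two affine pieces that join continuously & 5\\
\textsc{plin} & two affine pieces & 7\\
\hline
\end{tabular}
\end{center}
A split is admissible only if it leaves at least $\nleaf$ cases on each side. The models \textsc{lin} and \textsc{blin} need five distinct values of the predictor in the node, and \textsc{plin} needs five on each side. Among the admissible candidates PILOT minimizes the BIC value $t\log(\mathrm{RSS}/t)+v\log t$, where $\mathrm{RSS}$ is the residual sum of squares. Equivalently, it minimizes
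\begin{equation}\label{eq:bic}
\mathrm{RSS}\cdot t^{v/t}.
\end{equation}

The selected fit is added to $g$. After \textsc{con} the node stops. After \textsc{lin} the same node is fitted again, at the same depth. The other three models split the node. Nodes of depth $K$ and nodes with fewer than $\nfit$ cases are not fitted. A run of \textsc{lin} fits may be arbitrarily long, and if it does not end by itself it may be cut off anywhere after its first $K$ fits.

\subsection{Truncating the predictions}

The first truncation moves a prediction to the nearest point of an interval $I$, which is the range of the responses enlarged threefold about its midpoint. We only use that $I$ contains all $Y_i$ and that $I\subset[-3B,3B]$. There are two ways to schedule it.
\begin{itemize}
\item \textbf{Final truncation}: The sum of the fits along a path is truncated once, in the leaf.
\item \textbf{Stepwise truncation}: The running prediction is truncated after every fit, as in Algorithms 3 and 4 of \cite{pilot}.
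\end{itemize}
Under stepwise truncation, let $C$ be the set of $x\in[0,1]^p$ whose running prediction is altered by it at least once. Under final truncation put $C=\emptyset$. We write
$$\pi_n:=\E[P(C)+P_n(C)].$$

The second truncation moves the predictor used in a node into its training range in that node, before the fit is evaluated. It has no effect on the smallest closed box containing the cases of a leaf. The prediction of the depth $K$ tree, with both truncations, is denoted by $\hat f$.

\section{Theoretical results}\label{sec:theory}

\subsection{Universal consistency}

Let $f(x)=f_1(x^{(1)})+\dots+f_p(x^{(p)})$, where the total variations of the $f_j$ add up to at most $A$. The dimension $p=p_n$, the depth $K=K_n$ and the distribution of $(X,Y)$ may change with $n$, whereas $A$, $B$, $\nfit$ and $\nleaf$ are fixed. The norm of $L^2(P)$ is denoted by $\|\cdot\|$.

\begin{theorem}\label{thm:main}
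Suppose that $K_n\to\infty$ and $2^{K_n}p_n\log(np_n)/n\to0$. Then
$$\lim_{n\to\infty}\E\big[\|f-\hat f\|^2\big]=0$$
in each of the following settings:
\begin{itemize}
\item[(a)] final truncation, with $\nleaf=1$;
\item[(b)] stepwise truncation, with any $\nleaf$, provided that $\pi_n\to0$.
\end{itemize}
\end{theorem}

This is Theorem 2 of \cite{pilot} with the role of the truncation made explicit. Their proof lets every split compete and treats the truncation as inactive, so the situation it analyzes falls under both (a) and (b).

\begin{remark}\label{rem:rate}
Suppose that stepwise truncation never acts, that is, $C=\emptyset$. For $K_n=\lfloor\log_2(n)/\rho\rfloor$ and $p_n=\mathcal O(n^s)$ with $\rho>1$ and $0<s<1-1/\rho$, the risk is $\mathcal O(1/\log n)$. This is the rate in Remark 3 of \cite{pilot}.
\end{remark}

For the proof we grow the tree in \emph{rounds} $m=0,1,\dots$, in which every node that has not stopped receives one fit. A \textsc{lin} fit thus takes a round, although it adds no depth. The \emph{nodes of round $m$} are those present at its start, stopped or not. They partition $[0,1]^p$ into at most $2^K$ boxes. Let $g_m$ be the running prediction at that moment and $r_m=Y-g_m$ the residuals. Let $h_m$ be the fit made in round $m$, with $h_m=0$ on stopped nodes.

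For a set $S\subset[0,1]^p$ we put
$$\langle u,w\rangle_S:=\frac1n\sum_{i:\,X_i\in S}u_iw_i\,,\qquad \|u\|_S^2:=\langle u,u\rangle_S\,,$$
where functions are evaluated at the cases. The subscript $n$ stands for the whole cube. The divisor is always $n$, so these quantities add up over nodes. Set
$$\eta:=\sqrt{2^K\log(n)/n}\,,\qquad \varepsilon:=4B^2\eta+256B^2\nleaf\,2^K/n\,,$$
both of which tend to zero. A node is \emph{large} if it has at least $\log(n)/\eta$ cases, and we take $n$ big enough for this number to exceed $\nfit$. Let $G_m$ be the union of the large nodes of round $m$. At most $2^K\log(n)/\eta=\eta n$ cases lie outside $G_m$.

The next three results hold in both settings of Theorem~\ref{thm:main}. The first says that when the selected fit is small, the residuals are almost orthogonal to lines and steps. A \emph{step} is a function of the form $a+b\one\{x^{(j)}>s\}$.

\begin{lemma}\label{lem:bic}
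Let $m<K$. Suppose that on each node of round $m$ the function $u$ is a step or an affine function of one predictor. Then
$$|\langle r_m,u\rangle_{G_m}|\leqslant 2\|u\|_n\sqrt{\|h_m\|_n^2+\varepsilon}\;.$$
\end{lemma}

The lemma applies to the steps that make up $f$, and also to the earlier fits that make up $g_m$. Using it in one well-chosen round bounds the training error.

\begin{proposition}\label{prop:train}
For every integer $M$ with $2\leqslant M\leqslant K$, almost surely
$$\|Y-\hat f\|_n^2-\|Y-f\|_n^2\leqslant 4(A+3B)\sqrt{\frac{B^2+M\varepsilon}{\log M}}+16B^2\Big(\eta+\sqrt{MP_n(C)}\Big).$$
\end{proposition}

It remains to pass from the training data to a new case $(X,Y)$.

\begin{proposition}\label{prop:test}
For an absolute constant $c$,
$$\E\big[(Y-\hat f(X))^2\big]-\E\big[\|Y-\hat f\|_n^2\big]\leqslant cB^2\sqrt{2^Kp\log(n)/n}+16B^2\pi_n\;.$$
\end{proposition}

Theorem~\ref{thm:main} follows by adding these two bounds; see Appendix~\ref{app:proof}.

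\subsection{Inconsistency under stepwise truncation}

Truncating an additive function can create an interaction. Under stepwise truncation this interaction enters the residuals, where univariate fits may be unable to detect it. Appendix~\ref{app:example} shows that this does happen, so the condition in (b) cannot be dropped.

\begin{proposition}\label{prop:example}
There is a fixed distribution with $p=3$, $|Y|=1$ and an additive $f$ of bounded variation, for which PILOT with stepwise truncation satisfies $\liminf_n\E[\|f-\hat f\|^2]>0$ whenever $K_n\geqslant3$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

PILOT is consistent for the same reason that projection pursuit converges. The BIC selects a fit whose gain is almost as large as that of any line or step, and the gains have a bounded sum. This settles the training error within the first $K$ rounds, and a count of boxes and half-spaces transfers the result to new data. The one obstacle is truncation between the fits, which can destroy additivity and with it consistency.

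\clearpage
\appendix
\begin{center}
{\bf APPENDIX}
\end{center}

\section{Preliminary results}

Under stepwise truncation we delay the truncation that follows a \textsc{con} fit until the tree is finished. This does not change $\hat f$, since the node has stopped. The residuals are bounded by $4B$ before that fit, so in setting (b) we always have $|r_m|\leqslant 8B$.

Every fit is an orthogonal projection of the residuals, and truncation moves a prediction toward its response. In both settings we thus have $\|r_{m+1}\|_T^2\leqslant\|r_m\|_T^2-\|h_m\|_T^2$ for each node $T$ of round $m$. As $|r_0|\leqslant B$, it follows that
\begin{equation}\label{eq:descent}
\|r_m\|_n\leqslant B,\qquad \sum_{k\geqslant0}\|h_k\|_n^2\leqslant B^2,\qquad \|Y-\hat f\|_{G_m}\leqslant\|r_m\|_{G_m}\;.
\end{equation}

We also use two textbook facts \citep[Chapters 3 and 4]{DL}. First, let $Q_n$ be the empirical distribution of $n$ independent draws from $Q$. If a class of sets $\mathcal S$ picks out at most $N$ subsets of any $n$ points, then
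\begin{equation}\label{eq:vc}
\E\Big[\sup_{S\in\mathcal S}|Q_n(S)-Q(S)|\Big]\leqslant2\sqrt{2\log(2N)/n}\;.
\end{equation}
Second, the half-spaces of $\R^d$ pick out at most $(n+1)^{d+1}$ subsets of $n$ points.

\section{Proof of universal consistency}\label{app:proof}

\subsection{Proof of Lemma \ref{lem:bic}}

Write $r=r_m$ and $h=h_m$. For a large node $T$ with $t$ cases put
$$\gamma_T^2:=\|h\|_T^2+4\eta\|r\|_T^2+256B^2\nleaf/n\;.$$
These numbers add up to at most $\|h\|_n^2+\varepsilon$. By the Cauchy--Schwarz inequality it is therefore enough to show
\begin{equation}\label{eq:node}
|\langle r,u\rangle_T|\leqslant2\gamma_T\|u\|_T\;.
\end{equation}

Since $T$ is large and $m<K$, the node is either fitted in this round or was stopped by \textsc{con}. In the latter case $r$ has mean zero on $T$, and removing the mean changed the RSS of no candidate, so the \textsc{con} fit $h=0$ still minimizes \eqref{eq:bic}. In either case, any admissible fit $h'$ with at most five degrees of freedom satisfies
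$$\|r-h'\|_T^2\geqslant t^{-4/t}\|r-h\|_T^2\geqslant\|r-h\|_T^2-4\eta\|r\|_T^2\,,$$
because $t^{-4/t}\geqslant1-4\log(t)/t\geqslant1-4\eta$. By Pythagoras, $\|h'\|_T\leqslant\gamma_T$. Every $w$ in the linear space fitted by $h'$ thus obeys
\begin{equation}\label{eq:key}
|\langle r,w\rangle_T|\leqslant\gamma_T\|w\|_T\,,
\end{equation}
as $\langle r,w\rangle_T=\langle h',w\rangle_T$. This proves \eqref{eq:node} unless an admissibility rule excludes $u$.

To deal with those rules, consider a centered step $w=\one\{x^{(j)}>s\}-q$, where $q$ is the mean of the indicator in $T$. It has $\|w\|_T^2=tq(1-q)/n$ and $\langle1,|w|\rangle_T=2\|w\|_T^2$. If $w\neq0$ and its split is inadmissible, we are in setting (b) and $\|w\|_T^2\leqslant\nleaf/n$. Then $|\langle r,w\rangle_T|\leqslant16B\|w\|_T^2\leqslant\gamma_T\|w\|_T$. So \eqref{eq:key} holds for all centered steps.

An excluded $u$ is monotone in one predictor and takes at most four values on the cases of $T$. Hence $u=u_0+u_1+u_2+u_3$, where $u_0$ is its mean and the other terms are multiples of centered steps in that predictor, with coefficients of the same sign. These four terms have nonnegative inner products, so $\sum_l\|u_l\|_T\leqslant2(\sum_l\|u_l\|_T^2)^{1/2}\leqslant2\|u\|_T$. Applying \eqref{eq:key} to each of them gives \eqref{eq:node}. \qed

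\subsection{Proof of Proposition \ref{prop:train}}

We have $\sum_{m<M}(\|h_m\|_n^2+\varepsilon)\leqslant B^2+M\varepsilon$ by \eqref{eq:descent}, whereas $\sum_{m<M}1/(m+1)\geqslant\log M$. So there is a round $m<M$ with
\begin{equation}\label{eq:round}
(m+1)\big(\|h_m\|_n^2+\varepsilon\big)\leqslant\frac{B^2+M\varepsilon}{\log M}\;.
\end{equation}
At most $\eta n$ cases lie outside $G_m$, and $|Y-\hat f|\leqslant4B$. On $G_m$ we use \eqref{eq:descent} and $a^2-b^2\leqslant2a(a-b)$. This gives
\begin{equation}\label{eq:convex}
\|Y-\hat f\|_n^2-\|Y-f\|_n^2\leqslant16B^2\eta+2\langle r_m,f-g_m\rangle_{G_m}\;.
\end{equation}
Now write
$$f-g_m=(f-g_0)-\sum_{k<m}h_k-e\,,$$
where $e$ is the total change made so far by stepwise truncation. Telescoping each $f_j$ along the sorted values of its predictor shows that, at the cases,
\begin{equation}\label{eq:steps}
f(x)=f(X_1)+\sum_l c_l\big(\one\{x^{(j_l)}>s_l\}-\one\{X_1^{(j_l)}>s_l\}\big),\qquad\sum_l|c_l|\leqslant A\;.
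\end{equation}
Thus $f-g_0$ is a sum of a constant and steps whose norms add up to at most $A+2B$. Each $h_k$ with $k<m$ is affine in one predictor on every node of round $m$, and $\sum_{k<m}\|h_k\|_n\leqslant B\sqrt m$ by \eqref{eq:descent}. Applying Lemma~\ref{lem:bic} term by term, and then \eqref{eq:round}, yields
\begin{align*}
\langle r_m,f-g_m+e\rangle_{G_m}&\leqslant2\big(A+2B+B\sqrt m\big)\sqrt{\|h_m\|_n^2+\varepsilon}\\
&\leqslant2(A+3B)\sqrt{(B^2+M\varepsilon)/\log M}\;.
\end{align*}
In setting (a) we have $e=0$. In setting (b) each fit $h_k$ is added to a prediction in $I$, so the next truncation changes the result by at most $|h_k|$. Therefore $|e|\leqslant\one_C\sum_{k<m}|h_k|$, and
$$|\langle r_m,e\rangle_{G_m}|\leqslant8B\sum_{k<m}\langle\one_C,|h_k|\rangle_n\leqslant8B^2\sqrt{MP_n(C)}\;.$$
Substituting the last two bounds in \eqref{eq:convex} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:test}}

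For each leaf take the smallest closed box containing its cases, and let $D$ be the union of these boxes. Let $\tilde f$ be the truncation to $I$ of $g_0+\sum_kh_k$. This sum is affine on each leaf, however many fits were made. All $X_i$ lie in $D$, and $\hat f=\tilde f$ on $D\setminus C$. Let $Q$ be the law of $(X,Y)$ and $Q_n$ its empirical version, and put
$$L(x,y):=(y-\hat f(x))^2,\qquad S_z:=\{(x,y):x\in D,\ (y-\tilde f(x))^2\leqslant z\}.$$
Since $L\leqslant16B^2$ almost surely, the usual reduction to level sets gives
\begin{align*}
\int L\,dQ-\int L\,dQ_n&=\int_0^{16B^2}\big(Q_n(L\leqslant z)-Q(L\leqslant z)\big)\,dz\\
&\leqslant16B^2\Big(\sup_z|Q_n(S_z)-Q(S_z)|+P_n(C)+P(C)\Big).
\end{align*}
Divide each box according to whether the affine sum is below, in, or above $I$. This shows that $S_z$ is a union of at most $3\cdot2^K$ sets, each defined by a box in $\R^p$ and at most four half-spaces in $\R^{p+1}$. Boxes pick out at most $(n+1)^{2p}$ subsets of $n$ points. So the class of all such unions, which does not depend on the data, picks out at most
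$$N=(n+1)^{3\cdot2^K(2p+4(p+2))}\leqslant(n+1)^{42\cdot2^Kp}$$
subsets. Taking expectations and applying \eqref{eq:vc} gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Because $f$ is the regression function,
$$\E\big[\|f-\hat f\|^2\big]=\E\big[(Y-\hat f(X))^2\big]-\E\big[\|Y-f\|_n^2\big].$$
Fix $M\geqslant2$, so that $M\leqslant K_n$ for large $n$. Add Proposition~\ref{prop:test} to the expectation of Proposition~\ref{prop:train}, using $\E[\sqrt{P_n(C)}]\leqslant\sqrt{\pi_n}$. Since $\eta$, $\varepsilon$, $\pi_n$ and $2^Kp\log(n)/n$ tend to zero,
$$\limsup_{n\to\infty}\E\big[\|f-\hat f\|^2\big]\leqslant\frac{4B(A+3B)}{\sqrt{\log M}}\;.$$
Now let $M\to\infty$. \qed

\subsection{Proof of Remark \ref{rem:rate}}

Here we use the total variation bound of \cite{pilot} and the usual recursion for greedy methods \citep{DT,KT}. When $C=\emptyset$, the function $g_m$ is affine with values in $[-3B,3B]$ on each node. The node is a box, so the variations of the components of $g_m$ on it add up to at most $6B$. Apply \eqref{eq:steps} to $f-g_m$ within the node. It gives a constant and steps whose supremum norms add up to at most $A':=A+10B$. By \eqref{eq:node} and Cauchy--Schwarz,
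$$\langle r_m,f-g_m\rangle_{G_m}\leqslant2A'\sum_{T\text{ large}}\gamma_T\sqrt{t/n}\leqslant2A'\big(\|h_m\|_n+\sqrt\varepsilon\big)\qquad(m<K).$$
As $|r_m|\leqslant4B$, inequality \eqref{eq:convex} also holds with $g_m$ in place of $\hat f$. The nonincreasing sequence
$$a_m:=\|r_m\|_n^2-\|Y-f\|_n^2-16B^2\eta-4A'\sqrt\varepsilon$$
therefore satisfies $a_m\leqslant4A'\|h_m\|_n\leqslant4A'\sqrt{a_m-a_{m+1}}$. If $a_K>0$, this implies $1/a_{m+1}-1/a_m\geqslant(4A')^{-2}$ for all $m<K$. In any case $a_K\leqslant(4A')^2/K$. Together with $\|Y-\hat f\|_n\leqslant\|r_K\|_n$ and Proposition~\ref{prop:test}, this bounds the risk by $\mathcal O(1/K+\sqrt\eta+\sqrt{2^Kp\log(n)/n})$. For the stated $K_n$ and $p_n$ the last two terms decay polynomially. \qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

\subsection{The distribution}

We call the predictors $U,V,W$. Rescaling them to $[0,1]$ does not affect the algorithm. Let $(U,V)$ be uniform on the 16 integer points with $\max(|u|,|v|)=2$. Each coordinate takes five values, has variance $11/4$, and has conditional mean zero given the other. The distribution is invariant under a change of sign of either coordinate, and $|U+V|+|U-V|=4$. Hence
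\begin{equation}\label{eq:Z}
Z:=(|U+V|-2)/16\quad\text{satisfies}\quad\E[Z\mid U]=\E[Z\mid V]=0,\quad\E[Z^2]>0\;.
\end{equation}

Independently of $(U,V)$, let $W=300$ with probability $\delta$, and otherwise let $W$ be uniform on $\{1,\dots,9\}$. Put $\varphi(w)=\theta w\one\{6\leqslant w\leqslant9\}$, and let $\ell$ be the population least squares line of $\varphi(W)$ on $W$, given $W\geqslant6$. As $\delta\to0$ we have $\ell(w)=\theta(w+\mathcal O(\delta))$ on the support. We can thus choose $\theta=1/100+\mathcal O(\delta)$ such that $\ell(300)=3$. Finally, let $Y\in\{-1,1\}$ have conditional mean
$$f=(U+V)/8+\varphi(W).$$
We fix $\delta>0$ small enough for $0\leqslant\varphi\leqslant0.1$, so that $|f|\leqslant0.6$, and for the comparisons below to hold.

\subsection{The fitted tree}

With probability tending to one, $I=[-3,3]$ and every support point occurs more than $\max(\nfit,\nleaf)$ times. The size rules and the second truncation then play no role. The support is finite, and least squares fits and truncations are locally Lipschitz in the sample frequencies. Along any fixed finite sequence of models, the fits are therefore within $\mathcal O_P(n^{-1/2})$ of their population versions. Moreover, every RSS is of exact order $n$, since $\mathrm{Var}(Y\mid X)\geqslant0.64$.

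Two rules thus govern the selection, with probability tending to one. A model with a strictly smaller population error than another has a smaller BIC. Of two nested models with the same population fit, the smaller one has a smaller BIC, because their RSS differ by $\mathcal O_P(1)$ and their penalties by at least $\log t$. We follow the path to $\{W=300\}$, measuring population gains relative to \textsc{con}.

\begin{enumerate}
\item At the root, \textsc{lin} in $U$ or $V$ gains $11/256$, and no model in those predictors gains more. A model in $W$ gains at most $0.01$. So \textsc{lin} is fitted in $U$ and in $V$, in some order, leaving $f-g=\varphi(W)-\E[\varphi(W)]$.

\item Next, \textsc{plin} with a split between $W=5$ and $W=6$ reduces the mean square of $f-g$ to $\mathcal O(\delta)$. It is the only admissible \textsc{plin}. No line, broken line or step agrees with $w\one\{w\geqslant6\}/100$ on $\{1,\dots,9\}$, so the errors of the other models stay bounded away from zero as $\delta\to0$. Hence this \textsc{plin} is selected. At $W=300$ it gives the prediction $3+(U+V)/8$, which is truncated to $3+\min(U+V,0)/8$.

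\item In the child $\{W\geqslant6\}$ we now have $f-g=\mathcal O(\delta)$ for $W\leqslant9$, and $f-g=-3+\max(U+V,0)/8$ for $W=300$. The \textsc{pcon} fit that splits off $\{W=300\}$ has a gain of exact order $\delta$. A model that does not make this split gains only $\mathcal O(\delta^2)$, since in a fixed basis its moment vector is $\mathcal O(\delta)$ and its Gram matrix has a nonsingular limit. So $\{W=300\}$ is split off, by \textsc{pcon} or \textsc{blin}. Both models contain the indicator of this set, so on it they subtract the mean residual.

\item In the node $\{W=300\}$, which has depth two, this leaves
$$f-g=(\max(U+V,0)-1)/8=(U+V)/16+Z\;.$$
By \eqref{eq:Z}, \textsc{lin} is fitted in $U$ and in $V$, without further truncation, after which $f-g=Z$. Now every model has population fit zero, so \textsc{con} is selected and the node stops.
\end{enumerate}

At the support points with $W=300$ the error $f-\hat f$ thus converges in probability to $Z$. Fatou's lemma gives $\liminf_n\E[\|f-\hat f\|^2]\geqslant\delta\,\E[Z^2]>0$. \qed

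\end{document}
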